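# When Vanishing Inertial Steps Suffice for Two Relaxed Gradient CQ Algorithms on the Split Equality Problem

Claude

*Autonomous unpublished manuscript*

**Abstract** Wang, Li and Jiang proved that their inertial relaxed gradient CQ algorithms converge when the inertial steps are summable or, in the viscosity version, of smaller order than the viscosity weights. For consistent problems and inertial factors in $[0,\alpha]$, with any $\alpha<1$, we give two settings in which the inertial steps need only tend to zero. In the first, the coupling operator has closed range and each constraint is polyhedral or holds strictly at some solution. Both algorithms then converge strongly, and we estimate the error of the one without viscosity. In the second, the operators are arbitrary, the step-size regularization dominates the squared inertial tolerance, and each constraint function has one of three forms, one of which can always be arranged without changing the problem. Convergence is then weak without viscosity and strong with it. Examples show that, without viscosity, neither $\alpha<1$ nor the conditions on the constraint functions can simply be omitted.

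**Keywords** Split equality problem, inertial relaxed gradient CQ algorithm, non-summable inertia, viscosity algorithm, weak and strong convergence.

**MSC(2010)** 47H09, 47J25, 90C25.

## 1. Introduction

Let $E_1,E_2,E_3$ be real Hilbert spaces, and let $A:E_1\to E_3$ and $B:E_2\to E_3$ be bounded linear operators. The split equality problem (SEP) of Moudafi [15] is

$$\text{find } x\in C,\ y\in Q \text{ such that } Ax=By. \tag{1.1}$$

The case $B=I$ is the split feasibility problem [4]. As usual for relaxed methods, $C=\{\lambda\le0\}$ and $Q=\{\delta\le0\}$, where $\lambda:E_1\to\mathbb R$ and $\delta:E_2\to\mathbb R$ are convex and bounded on bounded sets. We assume that the solution set $\Omega$ is nonempty.

On $X=E_1\times E_2$, put $G(x,y)=Ax-By$ and $f(p)=\frac12\|Gp\|^2$, so that $\nabla f=G^*G$. Wang, Li and Jiang [21] combined inertia with the gradient CQ method [10], whose adaptive step size goes back to [11]. With $p_n=(x_n,y_n)$ and $\Delta_n=p_n-p_{n-1}$, their algorithms read as follows.

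**Algorithm 1.1. The algorithm of Wang et al. [21, Algorithm 3.1]**

*Initialization:* Take any $p_0,p_1\in X$.

*Iterative step:* Put $p_{n+1}=s_n$, where

$$\begin{cases} z_n=p_n+\alpha_n\Delta_n,\\ v_n=z_n-\tau_n\nabla f(z_n),\\ w_n=v_n-\varphi_n\nabla f(v_n),\\ s_n=P_{C_n\times Q_n}w_n,\end{cases}$$

$$C_n=\{x:\lambda(x_n)\le\langle\xi_n,x_n-x\rangle\},\qquad \xi_n\in\partial\lambda(x_n),$$

$$Q_n=\{y:\delta(y_n)\le\langle\zeta_n,y_n-y\rangle\},\qquad \zeta_n\in\partial\delta(y_n),$$

$$\tau_n=\frac{\rho_nf(z_n)}{\|\nabla f(z_n)\|^2+\theta_n},\qquad \varphi_n=\frac{\rho_nf(v_n)}{\|\nabla f(v_n)\|^2+\theta_n}.$$

Here $0<\theta_n<1$ and $\rho_*\le\rho_n\le4-\rho_*$ for some $\rho_*>0$.

**Algorithm 1.2. The viscosity algorithm of Wang et al. [21, Algorithm 4.1]**

*Initialization:* Take any $p_0,p_1\in X$.

*Iterative step:* Compute $s_n$ as above and put

$$p_{n+1}=\beta_nh(p_n)+(1-\beta_n)s_n,$$

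where $h:X\to X$ is a contraction with constant $k<1$, $\beta_n\in(0,1)$, $\beta_n\to0$ and $\sum\beta_n=\infty$.

In both algorithms $\alpha_n$ is truncated so that $\alpha_n\|\Delta_n\|$ stays below a tolerance $\epsilon_n$. Assuming $\theta_n\to0$, Theorem 3.1 of [21] gives weak convergence of Algorithm 1.1 when $\sum\epsilon_n<\infty$. Theorem 4.1 of [21] gives strong convergence of Algorithm 1.2 when $\epsilon_n=o(\beta_n)$, which is the usual condition for such methods [19].

Other work restricts inertia in different ways. Alvarez and Attouch [1] and Maingé [12] allow $\sup\alpha_n<1$ if $\sum\alpha_n\|\Delta_n\|^2<\infty$. The general fixed point results without summability need small inertial factors, or a relaxation parameter that shrinks as the factors approach $1$ [1, 2, 5, 14]. For split feasibility, truncation has been avoided in different schemes with alternated [18] or two-step [17] inertia. The forward-backward method allows factors near $1$ [9], but for (1.1) it uses exact projections and a step size depending on $\|G\|$. Without inertia, linear convergence under regularity assumptions is known [3, 20].

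We keep both iterations and replace the rate conditions on $\epsilon_n$ by $\epsilon_n\to0$, for any bound $\alpha_n\le\alpha<1$. For instance, $\epsilon_n=1/\log(n+2)$ is allowed. Our main result, Theorem 4.1, assumes $\theta_n\to0$, closed range of $G$, and a Slater or polyhedral condition. It gives strong convergence of Algorithm 1.1 and an error estimate. Theorem 3.1 treats arbitrary operators when $\epsilon_n^2=o(\theta_n)$ and the constraint functions have a suitable form. In both settings, Theorem 4.2 removes the coupling between $\epsilon_n$ and $\beta_n$.

We know of no earlier result of this kind for inertial relaxed CQ methods. Some condition on the constraint functions is unavoidable, as Example 5.3 shows.

## 2. Preliminaries

Throughout Sections 2–4, $\alpha\in(0,1)$ is fixed, $t=1/(1-\alpha)$, and

$$0\le\alpha_n\le\alpha,\qquad e_n:=\alpha_n\|\Delta_n\|\le\epsilon_n,\qquad 0<\epsilon_{n+1}\le\epsilon_n,\qquad \epsilon_n\to0. \tag{2.1}$$

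The choice $\alpha_n=\min\{\alpha,\epsilon_n/\|\Delta_n\|\}$ is admissible. Note that $1+\alpha t=t$. We write $a_+=\max\{a,0\}$, and $c$ denotes a positive constant that may change between occurrences.

We also regard $\lambda,\delta$ as functions on $X$. They are weakly lower semicontinuous. On bounded sets they are Lipschitz and have bounded subgradients.

**Definition 2.1.** A constraint function $g\in\{\lambda,\delta\}$ is of type

- **(S)** if $g(q)<0$ for some $q\in\Omega$;
- **(P)** if it is the maximum of finitely many Lipschitz convex functions, called pieces, each of which is affine or negative at some point of $\Omega$;
- **(D)** if it has a uniformly continuous gradient and $\inf\{\|\nabla g(p)\|:g(p)>0\}>0$;
- **(F)** if $g=g_0^m$, where $g_0\ge0$ is convex and $m\ge9t^3$.

Type (P) includes all polyhedral functions. Type (D) includes $\|x-a\|^2-r^2$ with $r>0$, wherever $\Omega$ lies. Type (F) can always be obtained by replacing $g$ with $(g_+)^m$, which describes the same set. If a function has several types, we fix one.

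Let $\{p_n\}$ be generated by either algorithm. Write $d_n=w_n-s_n=d_n^\lambda+d_n^\delta$, with $d_n^\lambda\in E_1\times\{0\}$ and $d_n^\delta\in\{0\}\times E_2$. We have

$$\lambda(p_n)\le\langle\xi_n,p_n-s_n\rangle. \tag{2.2}$$

If $d_n^\lambda\ne0$, equality holds and $d_n^\lambda$ is a positive multiple of $\xi_n$. Also, $\langle d_n^\lambda,s_n-q\rangle\ge0$ whenever $\lambda(q)\le0$. The same statements hold for $\delta$.

For $q\in\Omega$, define

$$\begin{aligned}
D_n&=(4-\rho_n)\big(\tau_nf(z_n)+\varphi_nf(v_n)\big)+\|d_n\|^2+2\langle d_n,s_n-q\rangle,\\
\chi_n&=\epsilon_n+\sqrt{D_n},\qquad \Lambda_n=\|p_n-q\|^2,\\
W_n&=2\alpha_n\langle\Delta_n,p_n-q\rangle_+,\qquad L_n=\Lambda_n+tW_n.
\end{aligned}$$

Every term of $D_n$ is nonnegative. We write $D_n(q)$ when the dependence on $q$ matters.

**Lemma 2.1** (Opial's lemma; see [21, Lemma 2.4]). *If $\lim\|p_n-q\|$ exists for every $q\in\Omega$ and all weak cluster points of $\{p_n\}$ lie in $\Omega$, then $\{p_n\}$ converges weakly to a point of $\Omega$.*

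**Lemma 2.2.** *The following hold, with $c$ independent of $n$ and $q\in\Omega$.*

(i) $\|s_n-q\|^2\le\|z_n-q\|^2-D_n\le\Lambda_n+W_n+e_n^2-D_n$.

(ii) $\|z_n-v_n\|+\|v_n-w_n\|+\|d_n\|\le c\sqrt{D_n}$, *and hence* $\|s_n-p_n\|\le c\chi_n$.

(iii) $\|Gp_n\|\le c\big(\chi_n+(\theta_nD_n)^{1/4}\big)$.

(iv) *If $n_j\to\infty$, $p_{n_j}\rightharpoonup\bar p$ and $D_{n_j}(q_j)\to0$ for some $q_j\in\Omega$, then $\bar p\in\Omega$.*

**Proof.** As in [21], we use $\langle\nabla f(z_n),z_n-q\rangle=2f(z_n)$ and $\|z_n-v_n\|^2\le\rho_n\tau_nf(z_n)$. They give

$$\|v_n-q\|^2\le\|z_n-q\|^2-(4-\rho_n)\tau_nf(z_n).$$

The second gradient step satisfies the same estimates. Together with

$$\|s_n-q\|^2=\|w_n-q\|^2-\|d_n\|^2-2\langle d_n,s_n-q\rangle,$$

they prove (i) and (ii).

Since $\|\nabla f\|^2\le2\|G\|^2f$, we have $\rho_*^2f(z_n)^2\le(2\|G\|^2f(z_n)+\theta_n)D_n$. Thus $f(z_n)\le c(D_n+\sqrt{\theta_nD_n})$, which gives (iii).

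In (iv), part (iii) gives $G\bar p=0$. Part (ii), inequality (2.2) and weak lower semicontinuity give $\lambda(\bar p)\le0$, and likewise $\delta(\bar p)\le0$. □

The next lemma is a form of the estimate of Alvarez and Attouch [1].

**Lemma 2.3.** *If $\Lambda_{n+1}\le\Lambda_n+W_n+e_n^2-F$ with $F\ge0$, then*

$$L_{n+1}\le L_n-F+t\big(e_n^2+\alpha_{n+1}\|\Delta_{n+1}\|^2\big).$$

**Proof.** We have

$$W_{n+1}=\alpha_{n+1}\big(\Lambda_{n+1}-\Lambda_n+\|\Delta_{n+1}\|^2\big)_+\le\alpha(W_n+e_n^2)+\alpha_{n+1}\|\Delta_{n+1}\|^2.$$

Multiply by $t$ and add the hypothesis. □

An interior point makes projection steps decrease the squared distance in proportion to their length. This idea is classical [3, 6], and we need an inertial version of it.

**Lemma 2.4.** *For $r>0$, let*

$$M(u,v)=\|u\|^2+2t\langle v,u\rangle_++2r\|v\|.$$

*Suppose that $u'=u+v-d$, that $v'=\alpha'(u'-u)$ with $\alpha'\in[0,\alpha]$, and that $\langle d,u\rangle\ge r\|d\|+\omega$ with $\omega\ge0$. Put $\varsigma=\|v\|+\|d\|$. Then*

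$$M(u',v')\le M(u,v)-2\omega-\frac{2r}{t}\varsigma+2t\varsigma^2.$$

**Proof.** Add the inequalities

$$\|u'\|^2\le\|u\|^2+2\langle v,u\rangle_+-2r\|d\|-2\omega+\varsigma^2,$$

$$\langle v',u'\rangle_+\le\alpha\big(\langle v,u\rangle_++\varsigma^2\big),\qquad \|v'\|\le\alpha\varsigma,$$

with weights $1$, $2t$ and $2r$. □

The energy $L_n$ will control large steps, and $M$ will control small ones. The following lemma joins them.

**Lemma 2.5.** *Let $K\ge1$, $\gamma>0$, $\kappa=\gamma^2/32$, $0\le\nu\le\kappa/(32K)$ and $\chi,\omega\ge0$. Suppose that real numbers $L,L',M,M'$ satisfy*

$$L'\le L-\chi^2/8+\nu-\omega,\qquad L\le M+K\chi^2,\qquad M'\le L'+\nu,$$

*and that $M'\le M-\omega$ if $\chi\le\gamma$. Then*

$$\max\{L',M'+\kappa\}\le\max\{L,M+\kappa\}-\omega.$$

**Proof.** Put $\Phi=\max\{L,M+\kappa\}$. If $K\chi^2\le\kappa/2$, then $L+\nu\le M+\kappa$. Otherwise $\nu\le\chi^2/16$. In both cases, $L'\le\Phi-\chi^2/16-\omega$.

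If $\chi\le\gamma$, then $M'+\kappa\le\Phi-\omega$ by assumption. If $\chi>\gamma$, then $M'+\kappa\le L'+2\kappa\le\Phi-\omega$. □

Next we estimate the inertial energy. Put

$$\psi_n(s)=\min\{\sqrt\alpha\,s,\sqrt{\epsilon_ns}\},\qquad J_n=\psi_n(\|\Delta_n\|)^2,\qquad R_n=\|p_n-s_{n-1}\|.$$

Then $\alpha_n\|\Delta_n\|^2\le J_n$ and $e_n^2\le\alpha J_n$. For Algorithm 1.1, $R_n=0$ for $n\ge2$.

**Lemma 2.6.** *Assume that $\epsilon_n^2/\theta_n\to0$ and that each constraint is of type (S), (D) or (F). Fix $q\in\Omega$ at which those of type (S) are negative. There is $c_0>0$ such that, for all large $n$,*

$$(2t^2+t)J_{n+1}\le(2t^2-t)J_n+\tfrac25D_n+c_0(R_n^2+R_{n+1}^2). \tag{2.3}$$

**Proof.** Let $a_n^\lambda=\min\{\|d_n^\lambda\|,\operatorname{dist}(x_n,C_n)\}$, and define $a_n^\delta$ similarly. The triangle inequality and nonexpansiveness of projections, applied in each component, give

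$$\|s_n-p_n\|\le\|w_n-p_n\|+a_n^\lambda+a_n^\delta.$$

The function $\psi_n$ is increasing and concave with $\psi_n(0)=0$, so it is subadditive. Also $\psi_{n+1}\le\psi_n$. Therefore

$$\begin{aligned}\sqrt{J_{n+1}}\le{}&\alpha\sqrt{J_n}+\psi_n(\|z_n-v_n\|)+\psi_n(\|v_n-w_n\|)\\&+\psi_n(a_n^\lambda)+\psi_n(a_n^\delta)+R_{n+1}.\end{aligned}\tag{2.4}$$

Fix $\omega\in(0,1)$. We estimate the terms of (2.4), writing the constraint estimates for $\lambda$.

*Gradient steps.* If $\|\nabla f(z_n)\|^2\le\omega\theta_n$, then $\|z_n-v_n\|^2\le4\omega\tau_nf(z_n)$. Otherwise, $\|\nabla f\|^2\le2\|G\|^2f$ gives

$$\epsilon_n\|z_n-v_n\|\le\frac{2\|G\|^2\epsilon_n}{\sqrt{\omega\theta_n}}\,\tau_nf(z_n).$$

Since $\omega$ is arbitrary, $\psi_n(\|z_n-v_n\|)^2\le o(1)D_n$. The same holds for $v_n-w_n$.

*Type (S).* A ball of radius $r>0$ about $q$ lies in $\{\lambda\le0\}$. Hence $\langle d_n^\lambda,s_n-q\rangle\ge r\|d_n^\lambda\|$, and $\psi_n(a_n^\lambda)^2\le\epsilon_nD_n/(2r)$.

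*Type (D).* We may assume $\lambda(x_n)>0$, since otherwise $a_n^\lambda=0$. Let $\mu>0$ be a lower bound for $\|\nabla\lambda\|$ outside $C$. Choose $\sigma>0$ so that $\nabla\lambda$ varies by at most $\mu\omega^2$ over distances at most $\sigma$.

If $\|\Delta_n\|\le\sigma$, then convexity and (2.2) at index $n-1$ give

$$\lambda(p_n)\le\lambda(p_{n-1})+\langle\xi_n,\Delta_n\rangle\le\|\xi_{n-1}\|R_n+\mu\omega^2\|\Delta_n\|.$$

Since $\|\xi_{n-1}\|\le2\|\xi_n\|$, division by $\|\xi_n\|$ yields $a_n^\lambda\le2R_n+\omega^2\|\Delta_n\|$. Thus $\psi_n(a_n^\lambda)\le2R_n+\omega\sqrt{J_n}$.

If $\|\Delta_n\|>\sigma$ and $n$ is large, then $J_n\ge\sigma\epsilon_n$, and

$$\psi_n(a_n^\lambda)^2\le\epsilon_n\sqrt{D_n}\le\omega^2D_n+\frac{\epsilon_n^2}{4\omega^2}\le\omega^2(D_n+J_n).$$

*Type (F).* For $s\in[0,1]$, we have $\lambda(p_n+s(q-p_n))\le(1-s)^m\lambda(p_n)$. Applying the subgradient inequality and letting $s\downarrow0$ gives $\langle\xi_n,p_n-q\rangle\ge m\lambda(p_n)$. If $d_n^\lambda\ne0$, equality in (2.2) then gives

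$$\langle d_n^\lambda,s_n-q\rangle\ge(m-1)\|d_n^\lambda\|\frac{\lambda(p_n)}{\|\xi_n\|}\ge8t^3(a_n^\lambda)^2.$$

So the constraints of type (F), of which there are at most two, together contribute at most $\sqrt{D_n/(8t^3)}$ to (2.4).

Combining these estimates,

$$\sqrt{J_{n+1}}\le\alpha\sqrt{J_n}+\sqrt{\frac{D_n}{8t^3}}+o(1)\sqrt{J_n+D_n}+4R_n+R_{n+1}.$$

By convexity, the square of the sum of the first two terms is at most $\alpha J_n+D_n/(8t^2)$. Moreover,

$$(2t^2+t)\alpha=2t^2-t-1,\qquad \frac{2t^2+t}{8t^2}\le\frac38<\frac25.$$

Now $(a+b)^2\le(1+\iota)a^2+(1+1/\iota)b^2$, with a small fixed $\iota>0$, gives (2.3). □

For the last lemma, suppose that each constraint is of type (S) or (P). Let $\mathcal I$ be the set of affine pieces that vanish identically on $\Omega$. Let $\Theta$ be the maximum of all other pieces and all constraints of type (S), with $\Theta\equiv-1$ if there are none. Averaging finitely many solutions gives $\hat q\in\Omega$ with $\Theta(\hat q)<0$. Put

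$$N=\{u\in\ker G:\langle\nabla\ell,u\rangle=0\text{ for all }\ell\in\mathcal I\},\qquad \Pi=P_N,\qquad \Pi^\perp=I-\Pi.$$

Then

$$\Omega=\{p\in\hat q+N:\Theta(p)\le0\},\qquad \Pi\nabla f=0. \tag{2.5}$$

For $0<\sigma\le1$, let $\Omega_\sigma=(1-\sigma)\Omega+\sigma\hat q\subset\Omega$.

**Lemma 2.7.** *Assume also that $G$ has closed range and $\theta_n\le\epsilon_n^2$. There are $c_1\ge1$ and $r_0>0$, independent of $n,q,\sigma$, such that:*

(i) $\|s_n-p_n\|+\|\Pi^\perp(p_n-q)\|\le c_1\chi_n$ *for $q\in\Omega$;*

(ii) *if $q\in\Omega_\sigma$ and $c_1\chi_n\le r\le\sigma r_0/2$, then* $\langle\Pi d_n,p_n-q\rangle\ge r\|\Pi d_n\|$.

**Proof.** We first prove an error bound of Hoffman's type [8]:

$$\|\Pi^\perp u\|\le c\Big(\|Gu\|+\sum_{\ell\in\mathcal I}\langle\nabla\ell,u\rangle_+\Big),\qquad u\in X. \tag{2.6}$$

If it fails, the expression in parentheses tends to zero along some unit vectors $u_j\in N^\perp$. Closed range gives $\operatorname{dist}(u_j,\ker G)\to0$. The projections of $u_j$ onto $\ker G$ lie in the finite-dimensional space $\ker G\cap N^\perp$. A subsequence therefore converges to a unit vector $u$ in that space with $\langle\nabla\ell,u\rangle\le0$ for all $\ell\in\mathcal I$. Then $\hat q+su\in\Omega$ for small $s>0$, so $u\in N$, a contradiction.

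Let $H>0$ be a common Lipschitz constant of the pieces. By (2.2), each piece satisfies $\ell(p_n)\le H\|s_n-p_n\|$. Taking $u=p_n-q$ in (2.6) and using Lemma 2.2(ii),(iii) proves (i).

Choose $r_0$ so that the constraints of type (S) are nonpositive on the ball of radius $r_0$ about $\hat q$, and $\ell(\hat q)\le-Hr_0$ for all pieces $\ell\notin\mathcal I$. By convexity, the same holds at $q\in\Omega_\sigma$ with $\sigma r_0$ in place of $r_0$.

A subgradient of a finite maximum of continuous convex functions is a convex combination of subgradients of the active functions. Hence $d_n$ is a nonnegative combination of vectors $\xi$ of the following kinds, each arising from a constraint with equality in (2.2).

- If $\xi=\nabla\ell$ with $\ell\in\mathcal I$, then $\Pi\xi=0$.
- If $\xi$ is the chosen subgradient of a constraint of type (S), then $\langle\xi,s_n-q\rangle\ge\sigma r_0\|\xi\|$.
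- If $\xi\in\partial\ell(p_n)$ for an active piece $\ell\notin\mathcal I$, then $\|\xi\|\le H$ and $\ell(p_n)\ge-H\|s_n-p_n\|$. Thus
$$\langle\xi,p_n-q\rangle\ge\ell(p_n)-\ell(q)\ge H(\sigma r_0-\|s_n-p_n\|).$$

In the last two cases, $\langle\xi,p_n-q\rangle\ge(\sigma r_0-\|s_n-p_n\|)\|\xi\|$. Part (i) then gives

$$\langle\Pi\xi,p_n-q\rangle\ge(\sigma r_0-c_1\chi_n)\|\xi\|\ge r\|\Pi\xi\|.$$

Taking the nonnegative combination proves (ii). □

## 3. Weak convergence theorem

Our first theorem places no restriction on $A$ and $B$. Through type (F), it applies to every consistent problem (1.1) of the form described in Section 1.

**Theorem 3.1.** *Assume (2.1) and $\epsilon_n^2/\theta_n\to0$. Let each of $\lambda,\delta$ be of type (S), (D) or (F). Then Algorithm 1.1 converges weakly to a point of $\Omega$, and*

$$\sum\alpha_n\|\Delta_n\|^2<\infty.$$

*If both constraints are of type (S), the convergence is strong.*

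**Proof.** By averaging, choose $\hat q\in\Omega$ at which the constraints of type (S) are negative, and take $q=\hat q$. Lemma 2.3 applies with $F=D_n$. Together with (2.3) and $e_n^2\le\alpha J_n$, it gives

$$L_{n+1}+2t^2J_{n+1}\le L_n+2t^2J_n-J_n-\tfrac35D_n$$

for large $n$. Hence

$$\sum J_n<\infty,\qquad \sum D_n(\hat q)<\infty. \tag{3.1}$$

For any $q\in\Omega$, Lemma 2.3 gives $L_{n+1}\le L_n+t(J_n+J_{n+1})$. So $L_n$ converges and $\{p_n\}$ is bounded. Then $W_n\to0$, and $\Lambda_n$ converges. Lemmas 2.2(iv) and 2.1 give $p_n\rightharpoonup\bar p\in\Omega$.

Now let both constraints be of type (S). Then $D_n(\hat q)\ge c\|d_n\|$, so $\sum\|d_n\|<\infty$. We adapt the smallest-residual argument of Hanke, Neubauer and Scherzer [7].

List $z_1,v_1,z_2,v_2,\dots$ as $\tilde z_1,\tilde z_2,\dots$, and denote the corresponding step sizes by $\mu_1,\mu_2,\dots$. Put $\Lambda=\lim\|p_n-\bar p\|^2$. By (3.1) and Lemma 2.2,

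$$\sum\mu_j\|G\tilde z_j\|^2<\infty,\qquad G\tilde z_j\to0,\qquad \tilde z_j\rightharpoonup\bar p,\qquad \|\tilde z_j-\bar p\|^2\to\Lambda.$$

Fix $i$, and unroll the relation

$$\Delta_{n+1}=\alpha_n\Delta_n-\tau_n\nabla f(z_n)-\varphi_n\nabla f(v_n)-d_n$$

from index $i$. Each term is carried forward with total weight at most $1+\alpha+\alpha^2+\dots=t$. Thus, for $l\ge2i$, there are $a_{jl}\in[0,t]$ such that

$$\Big\|\tilde z_l-p_i+\sum_{j=2i-1}^{l-1}a_{jl}\mu_jG^*G\tilde z_j\Big\|\le T_i:=t\Big(\epsilon_i+\sum_{n\ge i}\|d_n\|\Big).$$

Since $G\tilde z_j\to0$, there are infinitely many $l$ such that $\|G\tilde z_l\|\le\|G\tilde z_j\|$ for every $j<l$ with $G\tilde z_j\ne0$. For these $l$, using $G\bar p=0$,

$$\|\tilde z_l-\bar p\|^2\le\langle p_i-\bar p,\tilde z_l-\bar p\rangle+t\sum_{j\ge2i-1}\mu_j\|G\tilde z_j\|^2+T_i\|\tilde z_l-\bar p\|.$$

Letting first $l\to\infty$ and then $i\to\infty$ gives $\Lambda=0$. □

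The choice $\theta_n=\epsilon_n<1$ is admissible however slowly $\epsilon_n$ tends to zero. It does shorten the gradient steps near $\Omega$. Similarly, passing to type (F) makes the cuts shallower, in the spirit of [2, 16]. The next theorem needs neither kind of damping.

## 4. Strong convergence theorems

The range of $G$ is closed whenever it is finite-dimensional, or $A$ or $B$ is surjective. In particular, it is closed for every split feasibility problem.

**Theorem 4.1.** *Assume (2.1) and $\theta_n\to0$. Let $G$ have closed range, and let each of $\lambda,\delta$ be of type (S) or (P). Then Algorithm 1.1 converges strongly to a point $\bar p\in\Omega$.*

*If also $\theta_n\le\epsilon_n^2$, there are $c>0$ and $\vartheta\in(0,1)$, depending on the problem and the run, such that*

$$\|p_n-\bar p\|\le c\sum_{j=1}^n\vartheta^{\,n-j}\epsilon_j. \tag{4.1}$$

*In that case the error is $O(\epsilon_n)$ when $\epsilon_{n+1}/\epsilon_n\to1$, and convergence is R-linear when $\epsilon_n$ decays geometrically.*

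**Proof.** Replacing $\epsilon_n$ by $\sup_{j\ge n}\max\{\epsilon_j,\sqrt{\theta_j}\}$, we may assume $\theta_n\le\epsilon_n^2$.

*Step 1: the inertial steps do not accumulate.* We claim that there are $c_2,c_3>0$ such that, for $0<\sigma\le1$,

$$q\in\Omega_\sigma,\ \ \epsilon_i\le c_2\sigma\quad\Longrightarrow\quad\|p_n-q\|\le\|p_i-q\|+c_3\sigma\quad\text{for all }n\ge i. \tag{4.2}$$

All constants in this step are independent of $q$, $\sigma$ and $i$. Put

$$r=\frac{\sigma r_0}{2},\qquad \gamma=\frac{r}{\max\{c_1,2t^2\}},\qquad \kappa=\frac{\gamma^2}{32}.$$

With $M$ as in Lemma 2.4, let

$$M_n=M\big(\Pi(p_n-q),\alpha_n\Pi\Delta_n\big).$$

Writing $Y_n=\|\Pi^\perp(p_n-q)\|$, we have

$$\big|L_n-M_n-Y_n^2+2r\alpha_n\|\Pi\Delta_n\|\big|\le2t\epsilon_nY_n.$$

With $K=c_1^2+2tc_1$, Lemma 2.7(i) therefore gives

$$L_n\le M_n+K\chi_n^2,\qquad M_n\le L_n+t^2\epsilon_n^2+2r\epsilon_n. \tag{4.3}$$

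By Lemmas 2.2 and 2.3 and Young's inequality,

$$L_{n+1}\le L_n-D_n+t\epsilon_n(\epsilon_n+c\chi_n)\le L_n-\chi_n^2/8+c\epsilon_n^2. \tag{4.4}$$

By (2.5), $\Pi\Delta_{n+1}=\alpha_n\Pi\Delta_n-\Pi d_n$. If $\chi_n\le\gamma$, Lemma 2.7(ii) allows us to apply Lemma 2.4 with $d=\Pi d_n$ and $\omega=0$. Since $\varsigma\le\chi_n\le r/(2t^2)$, we obtain

$$M_{n+1}\le M_n\qquad\text{whenever }\chi_n\le\gamma. \tag{4.5}$$

Both $r$ and $\gamma$ are fixed multiples of $\sigma$. We can therefore choose $c_2$ so that, when $\epsilon_n\le c_2\sigma$, the errors $t^2\epsilon_n^2+2r\epsilon_n$ and $c\epsilon_n^2$ in (4.3) and (4.4) are at most $\kappa/(32K)$. By Lemma 2.5, $\Phi_n=\max\{L_n,M_n+\kappa\}$ is nonincreasing for $n\ge i$. Hence

$$\Lambda_n\le\Phi_i\le L_i+2\kappa\le\big(\sqrt{\Lambda_i}+t\epsilon_i\big)^2+2\kappa,$$

which proves (4.2). Taking $\sigma=1$ and $i$ large shows that $\{p_n\}$ is bounded.

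*Step 2: the distance to $\Omega$.* Put $\eta_n=\operatorname{dist}(p_n,\Omega)$, and evaluate $D_n,\chi_n$ at $q=P_\Omega p_n$. The point $p_n'=\hat q+\Pi(p_n-\hat q)$ satisfies $\|p_n-p_n'\|\le c_1\chi_n$. Boundedness and (2.2) give $\Theta(p_n')\le c\chi_n$.

Move $p_n'$ toward $\hat q$ by the fraction

$$\frac{\Theta(p_n')_+}{\Theta(p_n')_+-\Theta(\hat q)}$$

of the segment joining them. By convexity and (2.5), the resulting point lies in $\Omega$. Consequently $\eta_n+\epsilon_n\le c_4\chi_n$ for some $c_4\ge1$.

Lemma 2.2(i) gives $\eta_{n+1}^2\le(\eta_n+\epsilon_n)^2-D_n$. If $\eta_n+\epsilon_n\ge2c_4\epsilon_n$, then $\sqrt{D_n}\ge(\eta_n+\epsilon_n)/(2c_4)$. Otherwise $\eta_{n+1}\le2c_4\epsilon_n$. In either case,

$$\eta_{n+1}\le\vartheta\eta_n+2c_4\epsilon_n,\qquad \vartheta=\sqrt{1-\frac1{4c_4^2}}. \tag{4.6}$$

In particular, $\eta_n\to0$.

*Step 3: convergence.* For large $i$, apply (4.2) with $\sigma=\epsilon_i/c_2$ and $q=(1-\sigma)P_\Omega p_i+\sigma\hat q$. By boundedness, $\|p_i-q\|\le\eta_i+c\epsilon_i$. Therefore

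$$\sup_{n\ge i}\|p_n-p_i\|\le c(\eta_i+\epsilon_i).$$

Thus $\{p_n\}$ is Cauchy, its limit $\bar p$ lies in $\Omega$, and $\|p_i-\bar p\|\le c(\eta_i+\epsilon_i)$. Iterating (4.6), and enlarging $c$ to cover the initial indices, proves (4.1). The last two assertions follow from (4.1). □

Every null sequence has a positive nonincreasing null majorant. So, under the assumptions of Theorem 4.1 on $\theta_n$, $G$, $\lambda$ and $\delta$, a run with $\alpha_n\in[0,\alpha]$ **converges strongly to a solution if and only if $\alpha_n\|\Delta_n\|\to0$.**

We turn to Algorithm 1.2. Let $p^*$ be the unique fixed point of the contraction $P_\Omega h$. It is the point of $\Omega$ satisfying

$$\langle p^*-h(p^*),p-p^*\rangle\ge0\qquad\text{for all }p\in\Omega. \tag{4.7}$$

When $h$ acts componentwise, (4.7) is the sum of the two inequalities in [21, Theorem 4.1].

**Theorem 4.2.** *Assume (2.1) and one of the following:*

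(a) *$\epsilon_n^2/\theta_n\to0$, and each constraint is of type (S), (D) or (F);*

(b) *$\theta_n\to0$, $G$ has closed range, and each constraint is of type (S) or (P).*

*Then Algorithm 1.2 converges strongly to $p^*$. No relation between $\epsilon_n$ and $\beta_n$ is required.*

**Proof.** Choose $\hat q$ as in Theorem 3.1 or Lemma 2.7, respectively. In case (b), again arrange that $\theta_n\le\epsilon_n^2$. Fix $\eta>0$ and put $b_n=h(p_n)-p_n$. For every $q\in\Omega$,

$$\langle b_n,p_n-q\rangle\le-(1-k)\Lambda_n+\langle h(q)-q,p_n-q\rangle. \tag{4.8}$$

*Step 1: a reference point.* There are $\sigma\in(0,1]$ and $\gamma_0>0$ such that $q=(1-\sigma)p^*+\sigma\hat q$ satisfies $\|q-p^*\|^2\le\eta$ and

$$\Lambda_n\ge\eta,\ \ \chi_n\le\gamma_0\quad\Longrightarrow\quad\langle b_n,p_n-q\rangle\le-\tfrac{1-k}{2}\Lambda_n. \tag{4.9}$$

Otherwise, (4.8) provides $q_j\to p^*$ in $\Omega$ and $n_j\to\infty$ with $D_{n_j}(q_j)\to0$ and

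$$\langle h(q_j)-q_j,p_{n_j}-q_j\rangle>\tfrac{1-k}{2}\|p_{n_j}-q_j\|^2\ge\tfrac{1-k}{2}\eta.$$

This forces $\{p_{n_j}\}$ to be bounded. Any weak cluster point lies in $\Omega$ by Lemma 2.2(iv) and violates (4.7), a contradiction.

Fix this $q$. Call $n$ *far* if $\Lambda_n\ge\eta$, and *near* otherwise. Constants may now depend on $q$ and $\eta$. At far indices, $\|b_n\|\le c\sqrt{\Lambda_n}$.

*Step 2: a basic inequality.* Let $n$ be large and far. Expand

$$p_{n+1}-q=\big[\beta_n(p_n-q)+(1-\beta_n)(s_n-q)\big]+\beta_nb_n.$$

Lemma 2.2 and Young's inequality give

$$\begin{aligned}
\Lambda_{n+1}&\le\beta_n\Lambda_n+(1-\beta_n)\|s_n-q\|^2+2\beta_n\langle b_n,p_n-q\rangle\\
&\qquad+2\beta_n\|b_n\|\|s_n-p_n\|+\beta_n^2\|b_n\|^2\\
&\le\Lambda_n+W_n+e_n^2-\tfrac34D_n+2\beta_n\langle b_n,p_n-q\rangle+o(\beta_n)\Lambda_n.
\end{aligned}$$

If $\chi_n\le\gamma_0$, use (4.9). Otherwise $D_n\ge\gamma_0^2/4$, and (4.8) gives

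$$2\beta_n\langle b_n,p_n-q\rangle\le-(1-k)\beta_n\Lambda_n+c\beta_n\le-(1-k)\beta_n\Lambda_n+\tfrac14D_n.$$

In both cases,

$$\Lambda_{n+1}\le\Lambda_n+W_n+e_n^2-F_n,\qquad F_n=\tfrac12\big(D_n+(1-k)\beta_n\Lambda_n\big). \tag{4.10}$$

Also,

$$R_{n+1}^2=\beta_n^2\|h(p_n)-s_n\|^2\le c\beta_n^2(\Lambda_n+D_n)\le o(1)F_n. \tag{4.11}$$

*Step 3: descent.* We construct $\Phi_n\ge\Lambda_n$ such that

$$\Phi_{n+1}\le\Phi_n-c\beta_n\qquad\text{for all large far }n. \tag{4.12}$$

In case (a), take $\Phi_n=L_n+2t^2J_n+c_0R_n^2$. Lemmas 2.3 and 2.6, with (4.10) and (4.11), give

$$\Phi_{n+1}\le\Phi_n-J_n+\tfrac25D_n-F_n+2c_0R_{n+1}^2\le\Phi_n-\tfrac16F_n.$$

In case (b), choose $0<r\le\sigma r_0/2$ so small that $2r\|b_n\|\le(1-k)\Lambda_n/4$ at all far indices. Put

$$\gamma=\min\Big\{\gamma_0,\sqrt\eta,\frac r{c_1},\frac r{2t^2}\Big\},\qquad \kappa=\frac{\gamma^2}{32},\qquad \omega_n=\frac{1-k}{4}\beta_n\Lambda_n.$$

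Define $M_n$ as before, using this $r$, and let $\Phi_n=\max\{L_n,M_n+\kappa\}$. The comparisons (4.3) still hold. Since $\|\Delta_{n+1}\|\le c(\epsilon_n+\sqrt{F_n})$ by (4.11), Lemma 2.3 gives

$$L_{n+1}\le L_n-\tfrac12F_n+c\epsilon_n^2\le L_n-\chi_n^2/8+c\epsilon_n^2-\omega_n.$$

Suppose $\chi_n\le\gamma$. By (4.9) and Lemma 2.7(i),

$$-\langle\Pi b_n,p_n-q\rangle\ge\tfrac{1-k}{2}\Lambda_n-r\|b_n\|\ge r\|b_n\|+\tfrac{1-k}{4}\Lambda_n.$$

Together with Lemma 2.7(ii), this verifies the hypotheses of Lemma 2.4 for $u=\Pi(p_n-q)$, $\omega=\omega_n$ and

$$v=(1-\beta_n)\alpha_n\Pi\Delta_n,\qquad d=(1-\beta_n)\Pi d_n-\beta_n\Pi b_n.$$

Here $M(u,v)\le M_n$. Moreover, $\varsigma\le\chi_n+\beta_n\|b_n\|$, so $\varsigma^2\le2\chi_n\varsigma+\beta_n^2\|b_n\|^2$. As $\chi_n\le r/(2t^2)$, it follows for large $n$ that

$$M_{n+1}\le M_n-2\omega_n+2t\beta_n^2\|b_n\|^2\le M_n-\omega_n.$$

Lemma 2.5 now gives (4.12).

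*Step 4: conclusion.* We finish with a two-case argument in the spirit of Maingé [13]. Since $\sum\beta_n=\infty$, inequality (4.12) implies that there are infinitely many near indices. Along them,

$$\|p_{n+1}-q\|\le\beta_n\|h(p_n)-q\|+\|z_n-q\|\le\sqrt\eta+o(1),$$

and $W_{n+1},J_{n+1},R_{n+1}\to0$. Hence $\Phi_{n+1}\le2\eta$ at all large near indices. In case (b), this uses (4.3) and $\kappa\le\eta/32$.

At large far indices $\Phi_n$ decreases, so $\Lambda_n\le\Phi_n\le2\eta$ for all large $n$. Therefore $\limsup\|p_n-p^*\|\le(1+\sqrt2)\sqrt\eta$. Since $\eta$ is arbitrary, $p_n\to p^*$. □

## 5. Examples

The following exact examples test the hypotheses for Algorithm 1.1. Each is a run of

$$x_{n+1}=P_{C_n}\big(x_n+\alpha_n(x_n-x_{n-1})\big) \tag{5.1}$$

for one function $\lambda$ on a Hilbert space $E$. To obtain an SEP, take $E_1=E_2=E_3=E$ and $A=B=I$, and use $\lambda(\sqrt2\,\cdot)$ for both constraints. Then $p_n=(x_n,x_n)/\sqrt2$ is a run of Algorithm 1.1 for all $\rho_n,\theta_n$, because the gradient steps vanish. The operator $G$ is surjective.

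Throughout, $\{\epsilon_n\}$ is positive and nonincreasing, and $\epsilon_0=\epsilon_1$.

**Example 5.1** (the bound $\alpha<1$ is needed). Let $E=\mathbb R$, $\lambda\equiv-1$, $x_1-x_0=\epsilon_0$ and $\alpha_n=\epsilon_n/\epsilon_{n-1}\le1$. Then $x_{n+1}-x_n=e_n=\epsilon_n$. The constraint is of type (S), but the run diverges whenever $\sum\epsilon_n=\infty$.

**Example 5.2** (the order $O(\epsilon_n)$ is attained). Assume $\epsilon_{n+1}\ge\epsilon_n/2$. In $\mathbb R^2$, put

$$u_n=\Big(\cos\frac{n\pi}3,\sin\frac{n\pi}3\Big),\qquad \lambda(x)=\max_{1\le j\le6}\langle u_{j-1}+u_j,x\rangle.$$

This function is polyhedral, and $C=\{0\}$. Take

$$x_n=\epsilon_nu_n,\qquad \xi_n=u_{n-1}+u_n,\qquad \alpha_n=\frac{2\epsilon_{n+1}-\epsilon_n}{\epsilon_n+\epsilon_{n-1}}\in[0,\tfrac12].$$

Then $\xi_n\in\partial\lambda(x_n)$, $e_n\le\epsilon_n$, and $C_n=\{x:\langle\xi_n,x\rangle\le0\}$ has boundary $\mathbb Ru_{n+1}$. The extrapolated point $z_n$ satisfies

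$$\langle\xi_n,z_n\rangle=\tfrac32\big((1+\alpha_n)\epsilon_n-\alpha_n\epsilon_{n-1}\big)>0,\qquad \langle u_{n+1},z_n\rangle=\epsilon_{n+1}.$$

So (5.1) holds, and the error is exactly $\epsilon_n$. A constant tolerance, however small, gives a cycle of length six. Thus, for $\alpha\ge1/2$, the order $O(\epsilon_n)$ in Theorem 4.1 is optimal and the condition $\epsilon_n\to0$ cannot be dropped.

**Example 5.3** (a condition on the constraints is needed). *Let $1/3<\alpha<1$ and $\sum\epsilon_n^2=\infty$. There is a Lipschitz convex function $\lambda$ on $\ell^2$, with $\lambda(0)=0$, for which a run of (5.1) with $\alpha_n=\min\{\alpha,\epsilon_n/\|x_n-x_{n-1}\|\}$ satisfies $\|x_n\|\to\infty$.*

**Proof.** Choose $b\in(0,1)$ with $\mu:=\alpha b/(1-\alpha)>1/2$. Choose $\sigma\in(0,1/2]$ so that

$$3\sigma^2\le b,\qquad b^2+6\sigma^2\le1,\qquad (1+\sigma)(b+3\sigma^2+3\sigma)\le1.$$

Put $l_n=\min\{\sigma/(1+\mu),\epsilon_n/\alpha\}$. Starting from $\pi_1=\mu l_1$ and $\Lambda_1=1$, define

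$$\pi_{n+1}=\alpha(\pi_n+bl_n),\qquad \Lambda_{n+1}=\Lambda_n+l_n(2\pi_{n+1}-l_n).$$

Induction gives $\mu l_n\le\pi_{n+1}\le\mu l_1\le\sigma$. Hence $\Lambda_{n+1}-\Lambda_n\ge(2\mu-1)l_n^2$, and $\Lambda_n\uparrow\infty$.

Let $\{\mathbf e_j\}$ be the standard basis. We construct $x_n,u_n\in\operatorname{span}\{\mathbf e_1,\dots,\mathbf e_{n+1}\}$ such that

$$\|u_n\|=1,\qquad \langle x_n,u_n\rangle=\pi_n,\qquad \|x_n\|^2=\Lambda_n. \tag{5.2}$$

Choose such $x_1,u_1$, and put $x_0=x_1-l_0u_1$. Define

$$B_n=\frac{\pi_{n+1}-l_n-b\pi_n}{\Lambda_n-\pi_n^2},\qquad A_n=b-B_n\pi_n.$$

The numerator of $B_n$ has absolute value at most $2\sigma$, and its denominator is at least $3/4$. Thus $|B_n|\le3\sigma$, $0\le A_n\le b+3\sigma^2$, and

$$\|A_nu_n+B_nx_n\|^2=b^2+B_n^2(\Lambda_n-\pi_n^2)\le1.$$

We can therefore set

$$u_{n+1}=A_nu_n+B_nx_n+S_n\mathbf e_{n+2},\qquad x_{n+1}=x_n+l_nu_{n+1},$$

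with $S_n$ chosen so that $\|u_{n+1}\|=1$. Then $\langle u_n,u_{n+1}\rangle=b$ and $\langle x_n,u_{n+1}\rangle=\pi_{n+1}-l_n$. These identities give (5.2) at $n+1$.

The vector $\nu_n=\alpha u_n-u_{n+1}$ satisfies

$$\langle\nu_n,x_{n+1}\rangle=0,\qquad \langle\nu_n,u_{n+1}\rangle=\alpha b-1<0,\qquad \langle\nu_n,x_n\rangle=l_n(1-\alpha b)>0.$$

We claim that $\langle\nu_n,x_j\rangle\le0$ for all $j>n$. Put $Y_j=-\langle\nu_n,x_j\rangle$ and $T_j=-\langle\nu_n,u_j\rangle$. For $j\ge n+1$,

$$T_{j+1}=A_jT_j+B_jY_j,\qquad Y_{j+1}=Y_j+l_jT_{j+1}.$$

The inequalities $Y_j\ge0$ and $T_j\ge-Y_j$ hold at $j=n+1$. If they hold at $j$, then $T_{j+1}\ge-Y_j/(1+\sigma)$ and $Y_{j+1}\ge Y_j/(1+\sigma)$, so they hold at $j+1$. This proves the claim.

Choose $a_n>0$ successively so small that $a_n\|\nu_n\|\le1$ and

$$a_n\langle\nu_n,x_j\rangle\le a_j\langle\nu_j,x_j\rangle\qquad(1\le j<n).$$

Then $\lambda(x)=\sup_na_n\langle\nu_n,x\rangle$ is convex and $1$-Lipschitz, and $\lambda(0)=0$. By the claim and the choice of the $a_n$, the $n$th term attains the supremum at $x_n$. Taking $\xi_n=a_n\nu_n$ gives $C_n=\{x:\langle\nu_n,x\rangle\le0\}$.

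Finally, $\alpha_nl_{n-1}=\min\{\alpha l_{n-1},\epsilon_n\}=\alpha l_n$. The extrapolated point is therefore

$$x_n+\alpha l_nu_n=x_{n+1}+l_n\nu_n,$$

whose projection onto $C_n$ is $x_{n+1}$. Thus (5.1) holds and $\|x_n\|^2=\Lambda_n\to\infty$. □

## 6. Conclusions

For consistent split equality problems and inertial factors bounded by any $\alpha<1$, we have obtained the following.

1) If $G$ has closed range, $\theta_n\to0$, and the constraints are of type (S) or (P), both algorithms of [21] converge strongly as soon as the inertial steps tend to zero. Without viscosity, the error is $O(\epsilon_n)$ when $\theta_n\le\epsilon_n^2$ and $\epsilon_{n+1}/\epsilon_n\to1$. This order is optimal for $\alpha\ge1/2$.

2) For arbitrary operators, vanishing tolerances suffice if $\epsilon_n^2=o(\theta_n)$ and the constraints are of type (S), (D) or (F). Convergence is weak without viscosity, and strong with viscosity or when both constraints are of type (S).

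3) For arbitrary, unmodified constraint functions and $\alpha>1/3$, vanishing tolerances do not even ensure that Algorithm 1.1 stays bounded. We have not determined whether the condition $\epsilon_n^2=o(\theta_n)$ in Theorem 3.1 is necessary.
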